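# THE COST OF JACOBIAN-FREE METHODS FOR SINGULAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

In this paper we find the number of function evaluations needed, asymptotically and in the worst case, to compute a singular root of a nonlinear equation in an infinite dimensional Hilbert space. We assume that the Lyapunov–Schmidt reduced equation has a nondegenerate leading term of degree $m$, and that the essential spectrum of the derivative lies in a compact set of positive capacity that neither contains nor surrounds the origin. Compared with a nonsingular problem having the same spectral set, a small error costs exactly $m$ times as much and a small residual exactly $2-1/m$ times as much, whatever the dimension of the null space. For a simple fold the factors are $2$ and $3/2$. The upper bounds are attained locally, in exact arithmetic, by a Newton-GMRES method that is given $m$ and the dimension of the null space. The lower bounds hold for every deterministic method that uses function values and directional derivatives of any order, but not adjoints.

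KEY WORDS: singular nonlinear equation, simple fold, inexact Newton method, GMRES, complexity, lower bounds

## 1 INTRODUCTION

In this paper we ask how much more it costs to solve $F(x)=0$ when the derivative is singular at the root. We measure cost in function evaluations, inner iterations included, and give matching upper and lower bounds.

Much is known about the outer iteration. At a simple fold Newton's method converges with q-factor $1/2$ from a cone about the null space [19], and there are similar results for more general singularities [2], [6]. Superlinear convergence can be restored by modifying the step [10], by passing to a larger system with a nonsingular root [14], [21], [12], [13], or by extrapolating along a homotopy path [8]. These results take the linear solves to be exact.

Kelley and Xue [11] allowed inexact steps [3], which satisfy only
$$\|F'(x)s+F(x)\|\le\eta\|F(x)\|.$$
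They proved that at a simple fold both the linear convergence and an acceleration survive if the forcing terms $\eta$ are suitably small. In their computations they ranked the methods by total function evaluations, most of which are spent in GMRES [20]. Their theorems do not bound this total, and the order of the outer iteration does not determine it. We know of no earlier result that says how small it can be made, or whether it must be larger than for a nonsingular problem.

Let $E$ be a real, separable, infinite dimensional Hilbert space with an orthogonal splitting $E=\mathbb R^p\times V$. We write $x=(u,v)$ and $F=(f,G)$, and let $x^*=(u^*,v^*)$ be a root of $F$. If $G_v(x^*)$ is invertible, then $G(u,v(u))=0$ defines $v(u)$ near $u^*$, and the reduced map is $g(u)=f(u,v(u))$.

**Assumption 1.1.** *$F$ is $m$ times Lipschitz continuously differentiable near $x^*$, $G_v(x^*)$ is invertible, and*
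$$g(u^*+t)=Q(t)+O(|t|^{m+1}),$$
*where $Q$ is a homogeneous polynomial map of degree $m$ and $Q'(\phi)$ is nonsingular for some $\phi\in\mathbb R^p$.*

The case $m=1$ is that of a nonsingular root. For $m\ge2$ the null space of $F'(x^*)$ has dimension $p$. The simple folds of [11] have $m=2$ and $p=1$, and for $p=1$ the number $m$ is the multiplicity.

The splitting does not require knowledge of the null space. If $F'(x^*)$ is Fredholm of index zero with nullity $p$, then $G_v(x^*)$ is invertible exactly when $V$ contains no nonzero null vector of $F'(x^*)$ or of its adjoint. This holds for an open dense set of splittings. Likewise, if one $\phi$ is suitable then almost every $\phi$ is.

The cost of an inner iteration depends on the spectrum. Throughout, $S\subset\mathbb C\setminus\{0\}$ is a compact set of positive capacity, symmetric about the real axis, with connected complement.

**Assumption 1.2.** *$F'(x^*)-\lambda I$ is a Fredholm operator for every complex $\lambda\notin S$.*

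Let $\gamma$ be the Green function of the complement of $S$ with pole at infinity. It is classical [5], [17] that
$$\rho:=e^{-\gamma(0)}=\lim_{k\to\infty}\Big(\min_{\deg q\le k,\ q(0)=1}\ \max_S|q|\Big)^{1/k}\in(0,1).\tag{1}$$
For example, $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ if $S=[1,\kappa]$. Our unit of cost is
$$L(\epsilon)=\log\epsilon/\log\rho,$$
the asymptotic number of Krylov iterations for one linear system with this spectrum.

An *evaluation* returns one vector of $E$. It may be $F(x)$, a directional derivative $F^{(j)}(x)(w_1,\dots,w_j)$, or any finite linear combination of such vectors. A *method* is any deterministic rule that, given an initial iterate $x_0$, a tolerance $\epsilon$, and the earlier results, either requests an evaluation or returns a point $x$. Arithmetic is exact and all other work is free. Any preconditioner is regarded as part of $F$. We consider two criteria, each with its own constant $\chi$:
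$$\begin{array}{lll}\text{error:}&\|x-x^*\|\le\epsilon,&\chi=m,\\[2pt]\text{residual:}&\|F(x)\|\le\epsilon\ \text{ and }\ \|x-x_0\|\le1,&\chi=2-1/m.\end{array}\tag{2}$$
The condition $\|x-x_0\|\le1$ excludes distant roots. Let $n(F,\epsilon)$ be the number of evaluations the method makes, with $n(F,\epsilon)=\infty$ if it does not return a point that meets the criterion.

The hard problems will be arbitrarily small perturbations of a decoupled model
$$F^0(u,v)=(Q(u),Av).$$
Let $\mathcal P(\delta)$ consist of the maps $F$ with the following two properties.

- Assumptions 1.1 and 1.2 hold at a root with $\|x^*\|\le\delta$. The numbers $m$ and $p$ are those of $F^0$, but the leading term may differ from $Q$.
- After an orthogonal change of coordinates in $V$, the $C^{m+1}$ norm of $F-F^0$ on the unit ball is at most $\delta$.

THEOREM 1.1. *Let $m,p\ge1$. Let $Q:\mathbb R^p\to\mathbb R^p$ be a homogeneous polynomial map of degree $m$, with $Q(t)\neq0$ for $t\ne0$ and $Q'(\phi)$ nonsingular for some $\phi$. There is an operator $A$ with spectrum in $S$, self-adjoint if $S$ is real, such that for $x_0=0$, either criterion in (2), and all sufficiently small $\delta>0$,*
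$$\min_{\text{methods}}\ \sup_{F\in\mathcal P(\delta)}\ \limsup_{\epsilon\to0}\frac{n(F,\epsilon)}{L(\epsilon)}=\chi .$$
*The minimum is attained by Algorithm 2.2, which uses only values of $F$.*

The upper bound is not confined to $\mathcal P(\delta)$. It holds locally for every $F$ that satisfies Assumptions 1.1 and 1.2 (Theorem 2.4).

Both constants equal one when $m=1$. Hence a singularity carries a cost that no method of this class can remove, whether it uses acceleration, bordering, deflation, secant updates, or recycled Krylov spaces. On the other hand, that cost does not depend on $p$, and for the residual it is less than a factor of two for every $m$.

Lower bounds for nonsingular linear equations go back to Nemirovsky and Yudin [16], [15]. See [4] for randomized methods and [7] for contractions when higher derivatives are available. We take from [16] the device of choosing the coordinates while the method runs. The difficulty here is that the method knows the root to be singular. It can exploit this, as the extended systems do, and almost any perturbation of the problem destroys the singularity. We therefore need perturbations that move the root, preserve its degree, and cannot be seen by the method.

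In § 2 we prove the upper bounds and in § 3 the lower bounds. In § 4 we discuss examples and the limits of the results.

## 2 CONVERGENCE RESULTS

### 2.1 The Cost of Newton-GMRES at a Nonsingular Root

The first lemma is the familiar fact that isolated eigenvalues do not affect the asymptotic Krylov rate (cf. [17]).

LEMMA 2.1. *Let $J$ be a bounded invertible operator on a real Hilbert space, with $J-\lambda I$ Fredholm for $\lambda\notin S$. For each $\theta\in(\rho,1)$ there are $d\ge1$ and a real polynomial $q$ of degree at most $d$ with $q(0)=1$ and $\|q(J)\|<\theta^d$.*

*Proof.* By (1) and the symmetry of $S$ there are $k$ and a real polynomial $q_0$ of degree at most $k$ with $q_0(0)=1$ and $\max_S|q_0|<\theta^k$. By the analytic Fredholm theorem the spectrum of $J$ is discrete outside $S$. So $|q_0|\ge\theta^k$ at only finitely many points of the spectrum, all isolated and nonzero. Let $\pi$ be a real polynomial that vanishes at these points and has $\pi(0)=1$. The rest of the spectrum is compact. Hence, for large $l$, the spectral radius of $(\pi q_0^l)(J)$ is less than $\theta^{kl+\deg\pi}$. Take for $q$ a high power of $\pi q_0^l$. □

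The next algorithm solves $\Psi(z)=0$, given approximations $\Psi_h=\Psi+O(h^2)$. It uses geometrically decreasing forcing terms, as in [11].

ALGORITHM 2.1. *Given $z_0$, $\eta>0$, and a tolerance $\tau\in(0,1]$, for $n=0,1,\dots$*

1. *Set $\eta_n=2^{-n}\eta$, $h=\eta_n^2\tau$, and $y_n=\Psi_h(z_n)$. If $\|y_n\|\le\tau$, return $z_n$.*
2. *Apply GMRES, starting from zero, to $\Psi'(z_n)s=-y_n$. Replace the product with each Arnoldi vector $w$ by $(\Psi_h(z_n+hw)-y_n)/h$. Stop when the computed residual norm is at most $\eta_n\|y_n\|$.*
3. *Set $z_{n+1}=z_n+s$.*

LEMMA 2.2. *Let $J$ be as in Lemma 2.1 and let $M,r>0$. There are $\bar\eta,\nu,C>0$ with the following property. Suppose that $\Psi(z^*)=0$ and $\|\Psi'(z^*)-J\|\le\nu$. Suppose that, on the ball of radius $2r$ about $z^*$, $\Psi'$ has Lipschitz constant $\ell\le M$ and $\|\Psi_h-\Psi\|\le Mh^2$ for $0<h\le1/M$. Let $e_n=\|z_n-z^*\|$. If $\eta\le\bar\eta$, $e_0\le r$, and $\ell e_0\le\eta$, then Algorithm 2.1 returns a point within $C\tau$ of $z^*$.*

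*Moreover, let $J_1$ also be as in Lemma 2.1 and let $\theta\in(\rho,1)$. There are $\nu_\theta,C_\theta>0$, depending only on $J,J_1,M,r,\eta,\theta$, such that if in addition $\|\Psi'(z^*)-J_1\|\le\nu_\theta$, then the number of evaluations of $\Psi_h$ is at most*
$$\frac{\log^+(e_0/\tau)}{\log(1/\theta)}+C_\theta.\tag{3}$$

*Proof.* Fix $\theta_0\in(\rho,1)$ and take $q,d$ from Lemma 2.1. Choose $\nu$ so that $\|T-J\|\le2\nu$ implies
$$\|q(T)\|\le\theta_0^d\quad\text{and}\quad\|T^{-1}\|\le2\|J^{-1}\|.$$
We will reduce $\bar\eta$ several times. To begin, we arrange that $2\bar\eta\le\nu$, $h\le\min(r,1/M)$, and $Mh^2\le\eta_n\tau\le\tau/2$.

Assume that $e_n\le r$, that $\ell e_n\le\eta_n$, and that step $n$ is taken. Then $\tau<\|y_n\|\le Ce_n+\tau/2$, so
$$\tau<\|y_n\|\le2Ce_n.\tag{4}$$

Let $k_n=d\lceil\log\eta_n/(d\log\theta_0)\rceil$. We treat the differences as in [1], [9]. For $k\le k_n$, the first $k$ inner iterations are exact GMRES iterations for the operator $T$ that equals the difference quotients on the first $k$ Arnoldi vectors and equals $\Psi'(z_n)$ on their orthogonal complement. Each quotient is in error by at most $3Mh$. So, for small $\bar\eta$,
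$$\|T-\Psi'(z_n)\|\le3Mh\sqrt{k_n}\le\eta_n,\qquad\|T-\Psi'(z^*)\|\le2\eta_n.\tag{5}$$
Thus $\|T-J\|\le2\nu$. Comparison with the residual polynomial $q^{k_n/d}$ shows that the inner iteration stops within $k_n$ steps, with $\|Ts+y_n\|\le\eta_n\|y_n\|$.

Now
$$T(z_{n+1}-z^*)=\big(T(z_n-z^*)-\Psi(z_n)\big)+\big(\Psi(z_n)-y_n\big)+(Ts+y_n).$$
The three terms have norms at most $(\eta_n+\ell e_n)e_n$, $\eta_n\tau$, and $\eta_n\|y_n\|$. By (4),
$$e_{n+1}\le C_1\eta_ne_n.\tag{6}$$
If $C_1\bar\eta\le1/2$ the induction continues, and (4) shows that the algorithm terminates. On termination $\|\Psi(z_n)\|\le2\tau$. The mean of $\Psi'$ over the segment from $z^*$ to $z_n$ is within $2\nu$ of $J$, so $e_n\le4\|J^{-1}\|\tau$.

It remains to prove (3). Let $\Lambda=\log^+(e_0/\tau)$ and let $\bar n$ be the last step taken. By (4) and (6),
$$\sum_{n<\bar n}\log\frac1{C_1\eta_n}\le\Lambda+O(1).$$
Since $C_1\eta_n\le2^{-n-1}$, we obtain
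$$\bar n=O(1+\sqrt\Lambda),\qquad\sum_{n\le\bar n}\log(1/\eta_n)\le\Lambda+O(1+\sqrt\Lambda).$$
Choose $\theta_1\in(\rho,\theta)$, and choose $d_1,\nu_\theta$ for $J_1,\theta_1$ as we chose $d,\nu$ for $J,\theta_0$. By (5), once $2\eta_n\le\nu_\theta$, step $n$ needs at most $d_1+\log\eta_n/\log\theta_1$ inner iterations. The earlier steps have bounded total cost. The number of evaluations is therefore at most $\Lambda/\log(1/\theta_1)+O(1+\sqrt\Lambda)$, which implies (3). □

### 2.2 The Extended System

We use an extended system in the tradition of [14], [21], [13]. What matters for the cost is that it has only $m$ unknowns in $V$, whatever the value of $p$.

For $z=(u,v_0,\dots,v_{m-1})\in\mathbb R^p\times V^m$ let
$$x_z(t)=\Big(u+t\phi,\ \sum_{j<m}t^jv_j\Big),\qquad(f_j(z),G_j(z))=\frac1{j!}\frac{d^j}{dt^j}F(x_z(t))\Big|_{t=0},$$
and set
$$\Phi=(f_{m-1},G_0,\dots,G_{m-1}).\tag{7}$$
Define $\Phi_h$ by replacing the $j$th Taylor coefficient with the divided difference of $F(x_z(t))$ at $t=0,h^2,\dots,jh^2$. One value of $\Phi_h$ costs $m$ values of $F$. On bounded sets on which $(u,v_0)$ stays near $x^*$, $\Phi$ is Lipschitz continuously differentiable and $\Phi_h=\Phi+O(h^2)$ uniformly.

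Let $z(u)$ consist of $u$ and the first $m$ Taylor coefficients of $t\mapsto v(u+t\phi)$. Write $z^*=z(u^*)=(u^*,v_0^*,\dots,v_{m-1}^*)$.

LEMMA 2.3. *Let Assumptions 1.1 and 1.2 hold. Then $\Phi(z^*)=0$, and both $G_v(x^*)$ and $\Phi'(z^*)$ satisfy the hypotheses of Lemma 2.1.*

*Proof.* $G_j$ depends only on $u,v_0,\dots,v_j$, and $\partial G_j/\partial v_j=G_v(u,v_0)$. So the $V^m$ block of $\Phi'(z^*)$ is block triangular with diagonal blocks $G_v(x^*)$, and is invertible. Adding or deleting finitely many rows and columns preserves the Fredholm property. Hence Assumption 1.2 passes to $G_v(x^*)$, to the triangular block, and to $\Phi'(z^*)$.

Since $F(x_{z(u)}(t))=(g(u+t\phi),0)+O(t^m)$,
$$\Phi(z(u))=\Big(\frac{g^{(m-1)}(u)(\phi,\dots,\phi)}{(m-1)!},0,\dots,0\Big).$$
The first component vanishes at $u^*$ and has derivative $Q'(\phi)$ there. This derivative is the Schur complement of the triangular block in $\Phi'(z^*)$. So $\Phi'(z^*)$ is invertible. □

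### 2.3 The Optimal Method

A residual of size $\epsilon$ requires $u$ only to accuracy $\epsilon^{1/m}$. For that criterion we leave the extended system early and finish with a cheaper one.

ALGORITHM 2.2. *Given $m$, the splitting, $\phi$, parameters $\eta,\tau_0>0$, and $x_0=(u,v_0)$, set $\tau=\epsilon/\log(1/\epsilon)$ and $v_1=\dots=v_{m-1}=0$.*

1. *For $j=1,\dots,m-1$ update $v_j$ by applying Algorithm 2.1, with tolerance $\tau_0$, to $v_j\mapsto G_j(z)$.*
2. *Update $z$ by applying Algorithm 2.1 to $\Phi$. Use the tolerance $\tau$ for the error criterion and $\tau^{1/m}$ for the residual criterion.*
3. *For the residual criterion only, fix $u$ and update $v_0$ by applying Algorithm 2.1, with tolerance $\tau$, to $G(u,\cdot)$.*
4. *Return $x=(u,v_0)$.*

THEOREM 2.4. *Let Assumptions 1.1 and 1.2 hold. Let $\eta$ be sufficiently small, and then let $\tau_0$ and $\|x_0-x^*\|$ be sufficiently small. For either criterion in (2), Algorithm 2.2 satisfies*
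$$n(F,\epsilon)\le(\chi+o(1))L(\epsilon)\quad\text{as }\epsilon\to0.$$

*Proof.* We use Lemma 2.2 with $J=J_1=G_v(x^*)$ in steps 1 and 3, and with $J=J_1=\Phi'(z^*)$ in step 2.

The maps in step 1 are affine with derivative $G_v(x_0)$. So $\ell=0$, and we may take $r=\|v_j^*\|+1$. The zero of the $j$th map differs from $v_j^*$ by
$$O\Big(\|x_0-x^*\|+\sum_{0<i<j}\|v_i-v_i^*\|\Big).$$
By induction, step 1 ends with $\|z-z^*\|=O(\|x_0-x^*\|+\tau_0)$, at a cost independent of $\epsilon$. Hence Lemma 2.2 applies to step 2.

Fix $\theta\in(\rho,1)$ and let $L_\theta=\log\tau/\log\theta$. For the error criterion, step 2 uses at most $mL_\theta+O(1)$ values of $F$ and gives $\|x-x^*\|=O(\tau)$.

For the residual criterion, step 2 uses at most $m(L_\theta/m)+O(1)$ values and gives $\|z-z^*\|=O(\tau^{1/m})$. So step 3 starts within $O(\tau^{1/m})$ of its root $v(u)$, and the derivative at that root tends to $G_v(x^*)$ as $\epsilon\to0$. By (3), step 3 uses at most $(1-1/m)L_\theta+O(1)$ values. It ends with $\|v_0-v(u)\|=O(\tau)$, and therefore
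$$\|F(x)\|\le|g(u)|+O(\tau)=O(\tau).$$

Since $\tau=o(\epsilon)$, the criterion is met for small $\epsilon$. Since $\log\tau/\log\epsilon\to1$, letting $\theta$ decrease to $\rho$ completes the proof. □

## 3 LOWER BOUNDS

In this section $Q$ is as in Theorem 1.1 and $\delta>0$ is fixed. Constants depend only on $S$, $Q$, and $\delta$ unless we say otherwise.

### 3.1 A Family of Problems

Let $\omega$ be harmonic measure at $0$ for the complement of $S$ in the Riemann sphere [18]. It is a probability measure on $S$, invariant under conjugation. If $\deg q\le k$ and $q(0)=1$, then
$$\int\log|q|\,d\omega\ge k\log\rho.\tag{8}$$
Indeed, $\log|q|-k\gamma$ is subharmonic off $S$ and bounded above near infinity, and its upper limits on $S$ do not exceed $\log|q|$. So its value $k\log\rho$ at $0$ is at most the integral. In particular $\omega$ has infinite support.

Let $N$ be the number of multi-indices $\alpha\in\mathbb N^p$ with $|\alpha|<m$. Let $W$ be the closure in $L^2(\omega;\mathbb C^N)$ of the vector polynomials in $\lambda$ with real coefficients. By the symmetry of $\omega$, $W$ is a real Hilbert space. Multiplication by $\lambda$ on $W$ has spectrum in $S$, by Runge's theorem, and is self-adjoint if $S$ is real.

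We identify $V$ with the orthogonal sum of two copies of $W$, and let $A$ be multiplication by $\lambda$ on each. From now on $W$ denotes the first copy, $W^\perp$ the second, and $P$ the orthogonal projection onto $W$.

Let $b_\alpha\in W$ be the $N$ constant coordinate vectors. For $0<\beta\le1$ put
$$b(u)=\beta\sum_{|\alpha|<m}u^\alpha b_\alpha,\qquad v(u)=A^{-1}b(u).$$
Let $\mathcal H$ be the space of maps
$$H(u,v)=\sum_{|\alpha|<m}u^\alpha C_\alpha Pv,$$
where the $C_\alpha:W\to\mathbb R^p$ are bounded and linear. It is a Hilbert space under the Hilbert–Schmidt norm of the coefficients. We consider the problems
$$F_H(u,v)=\big(Q(u)+H(u,v),\ Av-b(u)\big),\tag{9}$$
whose reduced maps are $g_H(u)=Q(u)+H(u,v(u))$.

We call $a$ a *center* of $H$ if $g_H(a+t)=O(|t|^m)$. For example, $0$ is a center of $H=0$. If $a$ is a center and $|a|\le1$, then $g_H(a+t)-Q(t)$ is a polynomial in $t$ whose terms have degree at least $m$ and whose coefficients are $O(\|H\|)$. Also, $F_H'$ differs from $0\oplus A$ by an operator of finite rank.

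We may therefore fix $\beta\le1/2$ so small that the following holds. If $a$ is a center of $H$ and $\|H\|,|a|\le\beta$, then $F_H\in\mathcal P(\delta)$ with root $(a,v(a))$, and
$$|g_H(u)|\ge c|u-a|^m\quad\text{for }|u|\le1.\tag{10}$$

### 3.2 The Structural Lemmas

A subspace $K\subset W$ has *length* at most $k$ if it is obtained from the constant vectors by $k$ steps of the form
$$K\to K+\operatorname{span}\{Aw\},\qquad w\in K.\tag{11}$$
Such subspaces will record what a method has learned. We measure what it has not learned by volumes, the volume of a finite family of vectors being the square root of its Gram determinant.

Write $v(a+t)=\sum_{|\alpha|<m}t^\alpha v_\alpha(a)$. For $0\le j<m$, project the vectors $v_\alpha(a)$ with $|\alpha|=j$ onto the orthogonal complement of
$$K+\operatorname{span}\{v_\alpha(a):|\alpha|<j\},$$
and let $D_j(K,a)$ be the volume of the projected vectors. Then $D_0(K,a)=\operatorname{dist}(v(a),K)$, and no $D_j(K,a)$ increases when $K$ is enlarged. By Gram–Schmidt orthogonalization,
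$$D(K):=\prod_{j=0}^{m-1}D_j(K,a)\tag{12}$$
is the volume of the projections of all the $v_\alpha(a)$ onto $K^\perp$. It does not depend on $a$, because the $v_\alpha(a)$ are obtained from the $v_\alpha(0)$ by a unit triangular matrix.

The next lemma uses the determinant form of Jensen's inequality, as in multivariate prediction theory [22].

LEMMA 3.1. *There is $c>0$ such that $D(K)\ge c\rho^k$ whenever $K$ has length at most $k$.*

*Proof.* We first claim that the determinant of any $N$ vector polynomials from a subspace of length at most $k$ has degree at most $k$. This is clear for $k=0$. After a step (11) the columns have the form $w_i+t_i\lambda w$, with $w_i,w\in K$ and $t_i\in\mathbb R$. In the multilinear expansion, terms that contain $w$ twice vanish. So the bound on the degree rises by at most one, which proves the claim.

Let $p_\alpha$ be the projection of $\lambda^{-1}b_\alpha$ onto $K$, and let $\Pi(\lambda)$ have the columns $b_\alpha-\lambda p_\alpha(\lambda)$. These lie in a subspace of length at most $k+N$, and $\Pi(0)=I$. So (8) applies to $\det\Pi$ with degree $k+N$. Taking $a=0$ in (12),
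$$D(K)^2=\beta^{2N}\det\int|\lambda|^{-2}\,\Pi^*\Pi\,d\omega .$$
Since $\log\det$ is concave on positive definite matrices,
$$\log D(K)\ge N\log\beta-N\log\max_S|\lambda|+(k+N)\log\rho.\qquad\square$$

Let $\mathcal H_K$ be the closed subspace of those $H\in\mathcal H$ whose coefficients $C_\alpha$ vanish on $K$. The next lemma says that if any one factor in (12) is large, a small element of $\mathcal H_K$ can move the root without splitting it.

LEMMA 3.2. *There is $C_*>0$ with the following property. Let $K$ have finite length, let $\|H\|\le1/2$, and let $a$ be a center of $H$. Let $|a|,|\tilde a|\le1$, and suppose that*
$$\max_jD_j(K,\cdot)\ge\mu>0$$
*on the segment from $a$ to $\tilde a$. If $C_*|\tilde a-a|/\mu\le1/2$, then there is $\tilde H$ with center $\tilde a$ such that*
$$\tilde H-H\in\mathcal H_K,\qquad\|\tilde H-H\|\le C_*|\tilde a-a|/\mu .$$

*Proof.* For $y$ on the segment, let $B_y$ map $Z\in\mathcal H_K$ to the Taylor polynomial of degree $m-1$ of $t\mapsto Z(y+t,v(y+t))$. Since $D(K)>0$, the $v_\alpha(y)$ are linearly independent modulo $K$. So $B_y$ maps onto the $\mathbb R^p$-valued polynomials of degree less than $m$, even if only the coefficient $C_0$ is used. Its minimum norm right inverse $B_y^+=B_y^*(B_yB_y^*)^{-1}$ is continuous in $y$.

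We claim that
$$\|B_y^+\pi\|\le C\|\pi\|/\mu\quad\text{if $\pi$ is homogeneous of degree }m-1.\tag{13}$$
Choose $j$ with $D_j(K,y)\ge\mu$. Let $\{c_\alpha:|\alpha|=j\}$ be the dual basis, within their span, of the projected vectors that define $D_j(K,y)$. The norm of $c_\alpha$ is the volume of the other projected vectors divided by $D_j(K,y)$, so $\|c_\alpha\|\le C/\mu$. Moreover $c_\alpha\perp K$ and
$$\langle c_\alpha,v(y+t)\rangle=t^\alpha+O(|t|^{j+1}).$$
Every monomial of degree $m-1$ can be written as $t^{\alpha+\alpha'}$ with $|\alpha|=j$. For $\xi\in\mathbb R^p$ the map
$$Z(u,v)=(u-y)^{\alpha'}\langle c_\alpha,Pv\rangle\,\xi$$
lies in $\mathcal H_K$, has norm at most $C|\xi|/\mu$, and satisfies $B_yZ=t^{\alpha+\alpha'}\xi$. This proves (13).

Let $d=\tilde a-a$ and $a_s=a+sd$ for $0\le s\le1$. Let $\partial_d$ denote differentiation with respect to $t$ in the direction $d$. Given $H_s$, let $Q_s$ be the part of $g_{H_s}(a_s+t)$ of degree $m$ in $t$, and let $\Theta_s$ be the part of lower degree. Define $H_s$ by
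$$\frac{dH_s}{ds}=-B_{a_s}^+(\partial_dQ_s),\qquad H_0=H.$$
This equation is affine in $H_s$ with continuous coefficients. So it has a solution on $[0,1]$, and $H_s-H\in\mathcal H_K$. Differentiating $g_{H_s}(a_s+t)$ with respect to $s$ and keeping the terms of degree less than $m$ gives
$$\frac{d\Theta_s}{ds}=B_{a_s}\frac{dH_s}{ds}+\partial_dQ_s+\partial_d\Theta_s=\partial_d\Theta_s .$$
Since $\Theta_0=0$, we have $\Theta_s=0$ for all $s$. That is, $a_s$ is a center of $H_s$.

As long as $\|H_s\|\le1$, $Q_s$ is bounded, and (13) gives $\|dH_s/ds\|\le C_*|d|/\mu\le1/2$ for a suitable $C_*$. Hence $\|H_s\|\le1$ on all of $[0,1]$, and we may take $\tilde H=H_1$. □

### 3.3 Answering the Evaluations

We now build the problem while the method runs from $x_0=0$. A *state* consists of

- a map $H\in\mathcal H$ and a center $a$ of $H$,
- a subspace $K\subset W$ of finite length and a finite dimensional subspace $X\subset W^\perp$, and
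- a linear isometry $R:K\oplus X\to V$, which we extend by the identity on $\mathbb R^p$.

The map $R$ converts our coordinates to those of the method. A vector of $E$ is *known* if it is in the range of $R$. Any vector can be made known without changing $K$. To do so, add a new direction in $W^\perp$ to $X$, and map it to the direction of the part of the vector orthogonal to the range of $R$.

To answer a request, we make its points and directions known, apply $R^{-1}$ to them, and perform the evaluation for $F_H$. By (9), the $W$ component of the result is a constant vector plus $Aw$, where $w\in K$ depends on the request but not on $H$. We add $Aw$ to $K$ and add the $W^\perp$ component of the result to $X$. We then extend $R$ isometrically and return the image of the result. Each evaluation therefore increases the length of $K$ by at most one. When the method returns a point, we make that point known too.

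At any time we may add to $H$ an element of $\mathcal H_K$, for the current $K$. Such an element vanishes identically on the subspace $\mathbb R^p\times(K\oplus W^\perp)$. So it changes no earlier answer, and it does not change the value of $F_H$ at any known point. Consequently, if $\bar H$ is the final map and $\bar R$ is an orthogonal extension of $R$, then all our answers are correct for
$$F=\bar R\circ F_{\bar H}\circ\bar R^{-1}.\tag{14}$$
Since the method is deterministic, the run we have constructed is its run on $F$.

LEMMA 3.3. *Fix a criterion in (2), $\sigma>0$, and a state with $\|H\|,|a|\le\beta-\sigma$. There are $C',\epsilon'>0$, depending on the state and on $\sigma$, with the following property. For every method and every $\epsilon\le\epsilon'$, the requests can be answered so that $H$ changes by at most $\sigma$, the center moves by at most $C\epsilon^{1/m}\le\sigma$, and one of the following occurs.*

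1. *The method makes at least $\chi L(\epsilon)-C'$ evaluations.*
2. *The method returns a point that violates the criterion. For the error criterion, its $u$ component is at least $2\epsilon$ from the final center.*

*Proof.* Let the initial subspace have length at most $k_0$. We abandon the run if it exceeds $\chi L(\epsilon)$ evaluations, since the first alternative then holds. Otherwise the method stops after $k$ evaluations. Let $K_f$ be the subspace at that time, and let $(u,v)$ be the returned point in our coordinates. Then $Pv\in K_f$, and Lemma 3.1 gives
$$D(K_f)\ge c\rho^{k_0+k}.\tag{15}$$

*The error criterion.* We keep $H$ fixed during the run. By (12) and (15), at every point
$$\max_jD_j(K_f,\cdot)\ge\mu:=(c\rho^{k_0+k})^{1/m}.$$
Choose $\tilde a$ with $|\tilde a-a|=2\epsilon$ and $|\tilde a-u|\ge2\epsilon$. If $k\le mL(\epsilon)-C'$ and $C'$ is large enough, then $2C_*\epsilon/\mu\le\sigma$. Lemma 3.2 then moves the center to $\tilde a$, and the second alternative holds.

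*The residual criterion.* Suppose that the returned point meets the criterion, and let $\tilde H$ and $\tilde a$ be the final map and center. The second component of (9) gives $\|v-v(u)\|=O(\epsilon)$, and the first then gives $g_{\tilde H}(u)=O(\epsilon)$. By (10), and because $Pv\in K_f$,
$$|u-\tilde a|\le C_2\epsilon^{1/m},\qquad D_0(K_f,u)\le C_2\epsilon.\tag{16}$$
If $m=1$, then (15) and (16) prove the lemma with no change in $H$. So let $m\ge2$. We will place the center where the remaining factors in (12) are also small.

There is $\zeta\in(0,1)$, depending only on $m$ and $p$, with the following property. Let $\psi$ be a $W$-valued polynomial of degree less than $m$ whose norm, over a closed ball of radius $\Delta$, is largest at $y_0$. Then
$$\|\psi(y)\|\ge\tfrac12\|\psi(y_0)\|\quad\text{whenever }|y-y_0|\le\zeta\Delta.\tag{17}$$
To see this, scale to the unit ball. By equivalence of norms, the gradient of the scalar polynomial $\langle\psi(\cdot),\psi(y_0)\rangle$ is at most $C\|\psi(y_0)\|^2$ on the ball of radius two, and (17) follows. Note that $D_0(K,\cdot)$ is the norm of such a polynomial, namely the projection of $v(\cdot)$ onto $K^\perp$.

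Put $\Delta=C_2\epsilon^{1/m}/\zeta$ and $\mu=C_*\Delta/\sigma$, and take $\epsilon$ so small that $\Delta\le\sigma$. Let $U$ be the closed ball of radius $\Delta$ about $a$, and set
$$\Gamma(K)=\min_{y\in U}\prod_{j=1}^{m-1}D_j(K,y)=\frac{D(K)}{\max_{y\in U}D_0(K,y)}.$$
As long as
$$\Gamma(K)\ge\mu^{m-1},\tag{18}$$
we have $\max_jD_j(K,\cdot)\ge\mu$ on $U$. Lemma 3.2 then allows us to move the center to any point of $U$ with a change in $H$ of at most $\sigma$. For small $\epsilon$, (18) holds initially, because $D(K)\ge c\rho^{k_0}$ and $D_0$ is bounded on the unit ball. We keep $H$ fixed until (18) is about to fail.

If (18) still holds when the method stops, we move the center to a point $\tilde a\in U$ with $|\tilde a-u|\ge\Delta$. Then (16) fails, so the criterion is violated.

Otherwise there is a first request that would enlarge $K$ to a subspace $K_+$ with $\Gamma(K_+)<\mu^{m-1}$. The request determines $K_+$ independently of $H$, and (18) still holds for $K$. Before answering, we move the center to a point $\tilde a$ that maximizes $D_0(K_+,\cdot)$ over $U$. We make no further change in $H$.

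If the method now meets the criterion, then $|u-\tilde a|\le\zeta\Delta$ by (16). Using $K_+\subset K_f$, (12), and (17),
$$\prod_{j=1}^{m-1}D_j(K_f,u)\le\prod_{j=1}^{m-1}D_j(K_+,u)=\frac{D(K_+)}{D_0(K_+,u)}\le2\Gamma(K_+)<2\mu^{m-1}.$$
We multiply by $D_0(K_f,u)$ and use (15) and (16) to get
$$c\rho^{k_0+k}\le D(K_f)\le2C_2\epsilon\mu^{m-1}=2C_2\Big(\frac{C_*C_2}{\zeta\sigma}\Big)^{m-1}\epsilon^{2-1/m}.$$
Hence $k\ge(2-1/m)L(\epsilon)-C'$. □

### 3.4 Optimality

THEOREM 3.4. *Let $Q$ be as in Theorem 1.1, let $A$ be as in § 3.1, and let $\delta>0$ and $x_0=0$. Fix a criterion in (2). There are $C,\epsilon_0>0$ such that the following hold for every method.*

1. *For each $\epsilon\le\epsilon_0$ there is a polynomial map $F\in\mathcal P(\delta)$ with $n(F,\epsilon)\ge\chi L(\epsilon)-C$.*
2. *There is a single polynomial map $F\in\mathcal P(\delta)$ with $\limsup_{\epsilon\to0}n(F,\epsilon)/L(\epsilon)\ge\chi$.*

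*Proof.* Start with $H=0$, $a=0$, $X=\{0\}$, $K$ the constant vectors, and any isometry $R$. For the first assertion apply Lemma 3.3 with $\sigma=\beta$, extend $R$ to an orthogonal map, and define $F$ by (14).

For the second assertion we apply Lemma 3.3 repeatedly. In round $i$ the method starts afresh with tolerance $\epsilon_i$, while we continue from our current state with $\sigma=2^{-i}\beta$. We choose $\epsilon_i$ so small that $C'\le L(\epsilon_i)/i$. For $i\ge2$ we also require that $\epsilon_i\le\epsilon_{i-1}/2$ and that the center move by at most $\epsilon_{i-1}/4$.

After round $i$ we enlarge the state. Finitely many steps (11) put all polynomials of degree at most $i$ in $K$. We add the $i$th vector of an orthonormal basis of $W^\perp$ to $X$ and extend $R$. Finally we make the $i$th vector of an orthonormal basis of $V$ known.

The union of the isometries has dense domain and dense range, so it extends to an orthogonal map $\bar R$. The maps $H$ and their centers converge to limits $\bar H$ and $\bar a$ of norm at most $\beta$. By continuity of the Taylor coefficients, $\bar a$ is a center of $\bar H$. So (14) defines a map $F\in\mathcal P(\delta)$. Since each $\mathcal H_K$ is closed, the answers given in every round are correct for $F$.

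A violation in round $i$ remains a violation for $F$. Later changes do not affect the residual at the returned point, and they move the center by at most $\epsilon_i/2$ in total. Hence $n(F,\epsilon_i)\ge(\chi-1/i)L(\epsilon_i)$ for all $i$. □

*Proof of Theorem 1.1.* Theorem 3.4 gives the lower bound. For the upper bound we must check that one choice of $\phi,\eta,\tau_0$ serves all of $\mathcal P(\delta)$. Algorithm 2.2 is invariant under orthogonal changes of coordinates in $V$, so we may assume that $F$ is within $\delta$ of $F^0$. Then $z^*=O(\delta)$, $G_v=A+O(\delta)$, and
$$\Phi'(z^*)=J^0+O(\delta),\qquad J^0=Q'(\phi)\oplus A\oplus\dots\oplus A.$$
In particular $\phi$ is suitable for $F$ when $\delta$ is small.

Repeat the proof of Theorem 2.4 with $J=A$ in steps 1 and 3 and $J=J^0$ in step 2, keeping the same operators $J_1$. The constants $M$ and $r$, and hence $\bar\eta$, $\nu$, and $C$ in Lemma 2.2, can be taken independent of $F$. So can the constant in the bound $\|z-z^*\|=O(\delta+\tau_0)$ after step 1. Thus, for small $\eta$ and then small $\tau_0$ and $\delta$, the conclusion of Theorem 2.4 holds for every $F\in\mathcal P(\delta)$. □

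## 4 EXAMPLES AND REMARKS

At a simple fold, with $\phi=1$, the system (7) is
$$G(x)=0,\qquad F'(x)(1,v_1)=0 .$$
This is the turning point system of [14] for $F$ with an artificial parameter added to $f$, after that parameter has been eliminated. Theorem 1.1 shows that solving it by Newton-GMRES is optimal for the error, at a cost of $2L(\epsilon)$ to leading order. For the residual it is optimal to solve it only to accuracy about $\sqrt\epsilon$ and then correct $v$ alone, at a cost of $\frac32L(\epsilon)$.

The first assertion of Theorem 3.4 also applies to nearly singular problems. Let $m\ge2$. At the end of its proof, add to $H$ a small nonzero multiple of $B_a^+\pi$, where $\pi(t)=t$ and $a$ is the final center. The root is unchanged and becomes nonsingular. No answer changes, and neither does the residual at the returned point. So the cost $L(\epsilon)$ cannot be attained uniformly over the nonsingular problems near $F^0$.

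For the H-equation used in [11], $F'(x^*)$ is a compact perturbation of the identity. The conclusion of Lemma 2.1 then holds for every $\theta\in(0,1)$, and the proof of Theorem 2.4 gives $n(F,\epsilon)=o(\log(1/\epsilon))$. Our lower bounds require a set of positive capacity and do not determine the exact cost in that case.

The infinite dimensional setting is essential, since in a fixed finite dimension one can form the Jacobian with a bounded number of evaluations. The difference increments in Algorithm 2.1 were chosen for exact arithmetic, and we make no claim about rounding errors. We also leave open the optimal constants for randomized methods, for methods that use the adjoint of $F'(x)$, and for singularities with $\det Q'\equiv0$.
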